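# Local minimizers of the residual norm and the globalization of Newton–Krylov methods for the steady Navier–Stokes equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A globalized Newton–Krylov method decreases a norm of the residual, and so it can be trapped at a local minimizer that is not a solution. We ask how large the residual of the steady Navier–Stokes equations can be at such a point. For three-dimensional periodic flow with viscosity $\nu$ and any smooth force, we prove that every local minimizer $u$ of the $H^{-1}$ residual norm has residual at most $C_p\,\nu\|\nabla u\|_{L^p}$, for each $2<p<\infty$. The constant depends only on $p$, so the residual is controlled by the viscous stress at every Reynolds number. We obtain weaker bounds for bounded velocity fields in $H^2$-regular domains, for exactly divergence-free discretizations, and for planar flows without inflow. If the residual of the continuous problem is measured in $H^{-s}$ with $s>2$, then every local minimizer is a solution. For periodic flow this fails when $1\le s\le2$, and no norm dominated by the $H^{-1}$ norm excludes both spurious minimizers and unbounded sequences with vanishing residual.

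## 1 Introduction

A Newton–Krylov method seeks a zero of a residual function $F$ by solving the Newton equation approximately with a Krylov subspace method. To make it useful far from a solution, one adds a *globalization*, such as backtracking or a trust region, which accepts a step only if it reduces $\|F\|$. The usual theory guarantees that a limit point of the iterates is a solution provided the Jacobian there is nonsingular ([7], [15]). Without that proviso, a method may stop at a *spurious minimizer*, that is, a local minimizer of $\|F\|$ at which $F\ne0$.

Pawlowski, Shadid, Simonis, and Walker [15] compared globalizations on steady Navier–Stokes problems. They named spurious minimizers as a possible cause of failure but did not confirm their occurrence. They also found that the weighting of the norm had a marked effect on robustness, although their convergence theorems treat all inner-product norms alike. This suggests two questions. How large can the residual be at a local minimizer, and how does the answer depend on the norm?

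For a general $F$, nothing can be said. For the Navier–Stokes equations, minimization of the $H^{-1}$ residual norm goes back to [2], and its convergence is analyzed in [11] under smallness conditions. At larger Reynolds numbers, non-zero minima are a recognized obstacle in computing equilibria and periodic orbits ([8], [10]). We know of no earlier result in that regime showing that such minima must be small compared with the data.

Our main result, Theorem 3.1, treats three-dimensional periodic flow and the $H^{-1}$ norm. It says that a local minimizer solves the equations exactly after the addition of a stress that is bounded in $L^p$, $2<p<\infty$, by a fixed multiple of the viscous stress. No smallness is assumed, and neither the force nor the size of the inertial terms enters the bound.

The reason is that the momentum flux $w\otimes w$ of a short wave $w$ can cancel part of the residual. If the wave fronts follow the streamlines, then the cost of adding the wave is set by the viscosity. A residual that exceeds this cost gives a direction of negative curvature.

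Several of the tools are borrowed. Oscillations that cancel a stress are the basis of convex integration for the Euler equations ([6], [5]); the steady case, including a difference between two and three dimensions, is treated in [3]. Wave packets that follow trajectories come from local stability theory [12], and maximal functions along trajectories are used in [4] and [18]. Reading a second-order optimality condition as a matrix inequality for a dual variable is familiar from low-rank semidefinite programming [1]. The additional ingredient here is that the *first-order* condition transports the residual stress along streamlines, so that it varies slowly on exactly the tubes that the waves can probe.

In §2, we define the residual and its norms. The bounds for the $H^{-1}$ norm are stated in §3, and other norms are considered in §4. We discuss what the results mean for algorithms in §5 and conclude in §6. The proofs are in an appendix.

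## 2 The residual and its norms

### 2.1 The equations

Let $d=2$ or $3$, and let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $\|\cdot\|_p$ for the $L^p$ norm. Let $V$ be the space of divergence-free fields in $H^1_0(\Omega)$, or of divergence-free fields with mean zero in $H^1(\mathbb T^d)$, with norm $\|\nabla v\|_2$. We set
$$S(v)=\tfrac12(\nabla v+\nabla v^T),$$
and note that $S(v)$ is trace-free and $\|S(v)\|_2^2=\frac12\|\nabla v\|_2^2$ for $v\in V$.

Boundary data are prescribed by a divergence-free field $u_b\in H^1(\Omega)$; on the torus, $u_b=0$. Given $\nu>0$ and $f\in L^2$, the residual of $u\in u_b+V$ is
$$F(u)=\nu Au+B(u,u)-f\in V',$$
where
$$\langle Au,v\rangle=\int\nabla u:\nabla v,\qquad \langle B(u,w),v\rangle=-\int u\cdot S(v)w=\frac12\int(u\cdot\nabla w+w\cdot\nabla u)\cdot v .$$
The zeros of $F$ are the weak solutions of the steady Navier–Stokes equations. The Jacobian is $F'(u)w=\nu Aw+2B(u,w)$.

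### 2.2 Stationary points

A norm for the residual is specified by a Hilbert space $Y$ of test fields, continuously embedded in $V$. For a closed subspace $X\subset V$ of steps, we consider
$$E(u)=\tfrac12\|F(u)\|_{Y'}^2,\qquad u\in u_b+X .$$
We call the choice $Y=X$, with the norm of $V$, the *natural norm*. For $X=V$ it is the $H^{-1}$ norm.

Let $r\in Y$ be the Riesz representative of $F(u)$. Then
$$E'(u)w=\nu\int\nabla w:\nabla r-2\int u\cdot S(r)w, \tag{2.1}$$
$$Q(w)\equiv E''(u)(w,w)=\|F'(u)w\|_{Y'}^2-2\int \bar w\cdot S(r)w. \tag{2.2}$$
The bar matters only for complex $w$, for which we define $Q(w)=Q(\operatorname{Re}w)+Q(\operatorname{Im}w)$. Since $F$ is quadratic, we also have for real $w$ that
$$E(u+tw)+E(u-tw)=2E(u)+t^2Q(w)+t^4\|B(w,w)\|_{Y'}^2. \tag{2.3}$$

We call $u$ a *second-order stationary point* if $E'(u)w=0$ and $Q(w)\ge0$ for all $w\in X$. Every local minimizer has this property. "Local" always refers to the topology of $V$.

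## 3 Local minimizers in the natural norm

### 3.1 Periodic flow in three dimensions

**Theorem 3.1** *Let $\Omega=\mathbb T^3$, $X=Y=V$, and $2<p<\infty$. There is a constant $C_p$, depending only on $p$, with the following property. For every $\nu>0$ and every smooth $f$, each second-order stationary point $u$ of $E$ satisfies*
$$\|F(u)\|_{V'}+\|\nabla r\|_p\le C_p\,\nu\|\nabla u\|_p. \tag{3.1}$$

Here $F(u)=Ar$. Thus, for some pressure $P$,
$$u\cdot\nabla u+\nabla P=\operatorname{div}\big(2\nu S(u)-2S(r)\big)+f,$$
and (3.1) compares the spurious stress $2S(r)$ with the viscous stress $2\nu S(u)$.

As an illustration, fix $f$ and let $\nu\to0$. A typical field of unit size has a residual of order one. A local minimizer with $\|\nabla u\|_p=O(\nu^{-1/2})$, which is Kolmogorov's scaling for velocity gradients, has residual $O(\nu^{1/2})$. More generally, if local minimizers satisfy $\nu\|\nabla u\|_p\to0$ and converge in $L^2$, then their limit is an exact weak solution of the forced Euler equations.

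The viscous stress also bounds the residual from below. Testing $F(u)$ with $u$ gives, for every $u\in V$,
$$\|F(u)\|_{V'}\ge\nu\|\nabla u\|_2-\big(\nu\|f\|_2\|u\|_2\big)^{1/2}. \tag{3.2}$$
For fields of bounded energy, the residual therefore cannot vanish as $\nu\to0$ unless $\nu\|\nabla u\|_2$ does. Theorem 3.1 gives the converse at local minimizers, with $p$ in place of $2$.

### 3.2 Walls, meshes, and planar flows

The next result has a weaker conclusion but allows boundaries and discretization.

**Assumption 3.2** (a) *For $g\in L^2$, the solution $v\in V$ of $Av=g$ satisfies $\|v\|_{H^2}\le C_0\|g\|_2$.*

(b) *$V_h$ is a closed subspace of $V$, where $h\ge0$, and there is a linear map $\Pi_h:V\to V_h$ such that*
$$\|\nabla\Pi_hv\|_2\le C_0\|\nabla v\|_2,\qquad \|\nabla(v-\Pi_hv)\|_2\le C_0h\|v\|_{H^2},$$
$$\|v-\Pi_hv\|_q\le C_0h\|\nabla v\|_q\quad(q=2,4),$$
*whenever the norms on the right are finite.*

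Part (a) holds, for example, on the torus, in smooth domains, and in squares and cubes. Part (b) holds for $V_h=V$ with $h=0$, and for Fourier–Galerkin spaces with cutoff wave number $1/h$.

**Theorem 3.3** *Suppose that Assumption 3.2 holds, and take the natural norm with $X=Y=V_h$. There are constants $\varepsilon_0>0$ and $C>1$, depending only on $\Omega$ and $C_0$, with the following property. Let $u\in u_b+V_h$ satisfy $\|u\|_\infty\le U$ with $U>0$, and suppose that*
$$\varepsilon\equiv\frac{(\nu+Uh)\,G}{U^2}\le\varepsilon_0,\qquad\text{where } G\equiv U+\|\nabla u\|_2+\frac{\|f\|_2}{U}.$$

(a) *If $d=3$ and $\|F(u)\|_{V_h'}>CU^2\varepsilon^{1/2}$, then there is a $w\in V_h$ such that $Q(w)<0$ and*
$$\|F(u+w)\|_{V_h'}\le(1-C^{-1})\|F(u)\|_{V_h'}. \tag{3.3}$$
*In particular, $u$ is not a local minimizer.*

(b) *If $d=2$, the normal component of $u_b$ vanishes on $\partial\Omega$, and $u$ is a second-order stationary point, then $\|F(u)\|_{V_h'}\le CU^2\varepsilon^{1/4}$.*

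The number $1/\varepsilon$ is essentially the Reynolds number based on the Taylor length $U/\|\nabla u\|_2$, with the mesh contributing a viscosity $Uh$. Part (a) assumes nothing about the Jacobian, which may be singular.

## 4 The choice of the norm

In a weaker norm, short waves cost less. Past a certain point their cost tends to zero.

**Theorem 4.1** *Let $X=V$. Suppose that $Y$ is dense in $V$ and that restriction is a compact map from $Y$ to $H^2(\mathcal B)$ for every ball $\mathcal B$ whose closure lies in $\Omega$. Then, for all $\nu$, $f$, and $u_b$, every $u$ at which $Q\ge0$ on $V$ satisfies $F(u)=0$. In particular, there are no spurious minimizers.*

The hypothesis holds for $Y=V\cap H^s(\Omega)$ with $s>2$, that is, for the $H^{-s}$ residual norm. The next result shows that this exponent is sharp and that removing spurious minimizers has a price. On the torus, we write $\|g\|_{H^\sigma}=\|A^{\sigma/2}g\|_2$.

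**Theorem 4.2** *Let $\Omega=\mathbb T^d$, $X=V$, and $\nu>0$.*

(a) *For each $s\in[1,2]$, there is a trigonometric polynomial $f$ for which $\|F\|_{H^{-s}}$ has a spurious minimizer.*

(b) *Let $\|\cdot\|$ be any norm on $V'$ that is bounded by a multiple of $\|\cdot\|_{V'}$. Then there is a trigonometric polynomial $f$ for which either $\|F\|$ has a spurious minimizer, or some sequence satisfies $\|F(u_k)\|\to0$ and $\|\nabla u_k\|_2\to\infty$.*

Taking $s=1$ in (a) shows that the left side of (3.1) need not vanish.

## 5 Remarks on failure and robustness

• *Curvature.* The dogleg method of [15] uses only the local linear model of $F$, which omits the last term of (2.2). Our bounds need not apply to its limit points. In finite dimensions, a bounded sequence produced by a trust region method with the exact Hessian has a second-order stationary limit point [14]. Since $F'(u+w)-F'(u)=2B(w,\cdot)$, Hessian-vector products require only the Riesz map and products with Jacobians and their transposes.

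• *Recovery steps.* The step in (3.3) is built explicitly from local averages of $u$ and $S(r)$. It needs one Stokes solve and no solve with the Jacobian. It may increase $G$, so it cannot be repeated indefinitely.

• *Residual and error.* Our theorems bound residuals, not distances to solutions, and they do not give a method that always converges to a solution. By Theorem 4.2(b), a norm weak enough to remove all spurious minimizers admits unbounded sequences that pass every residual test. This supports the use of a step-length stopping criterion in addition to a residual criterion, as in [15].

• *Scope.* The computations in [15] use stabilized equal-order elements and a row-scaled Euclidean norm. Neither is covered here, and we make no claim about the particular failures observed there.

## 6 Conclusions

Spurious minimizers of the Navier–Stokes residual exist, but they are strongly constrained. For three-dimensional periodic flow in the natural norm, their residual is at most a fixed multiple of the viscous stress measured in $L^p$, $2<p<\infty$, whatever the Reynolds number. On the scale of $H^{-s}$ norms with $s\ge1$, the continuous periodic problem is free of spurious minimizers for all forces exactly when $s>2$.

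We have not determined whether (3.1) holds for $p=2$ or in the presence of walls, and we do not claim that the exponents in Theorem 3.3 are optimal.

## Appendix

Repeated component indices are summed, matrices carry the Frobenius norm, and $S$ without an argument means $S(r)$. The positive constants $c$ and $C$ may change from line to line. We fix a smooth function $\varphi\not\equiv0$, supported in the open unit ball, with $0\le\varphi\le1$.

### A1 Wave packets

Let $a$ and $\xi$ be orthogonal unit vectors, let $k>0$, and let $\theta$ be a smooth complex function with compact support in $\Omega$. Define
$$\Psi=k^{-1}\theta\,(a\otimes\xi-\xi\otimes a),\qquad w_i=\partial_m\Psi_{im}. \tag{A1.1}$$
Since $\Psi$ is antisymmetric, the real and imaginary parts of $w$ lie in $V$. Also $w=k^{-1}[(\xi\cdot\nabla\theta)a-(a\cdot\nabla\theta)\xi]$, whence
$$|w-i\theta a|\le k^{-1}|\nabla\theta-ik\xi\theta|. \tag{A1.2}$$
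For a smooth divergence-free field $z$, antisymmetry gives
$$(z\cdot\nabla w+w\cdot\nabla z)_l=\partial_m\big(z\cdot\nabla\Psi_{lm}+\Psi_{jm}\partial_jz_l-\Psi_{lj}\partial_jz_m\big).$$
Therefore
$$|\langle B(z,w),v\rangle|\le\frac Ck\int\big(|z\cdot\nabla\theta|+|\nabla z||\theta|\big)|\nabla v|,\qquad v\in V. \tag{A1.3}$$
Finally, every symmetric trace-free $3\times3$ matrix $T$ satisfies
$$\lambda_{\max}(T)\ge|T|/\sqrt6. \tag{A1.4}$$

### A2 Proof of Theorem 3.1

Replacing $(u,f,r)$ by $(u/\nu,f/\nu^2,r/\nu^2)$, we may take $\nu=1$. We may also assume $r\ne0$. Setting $w=r$ in (2.1) gives $\|\nabla r\|_2^2\le C\|\nabla u\|_2\|\nabla r\|_2^2$, so that
$$\|\nabla u\|_2\ge c. \tag{A2.1}$$

**The equation for the residual stress.** By (2.1), there are a periodic function $\pi$ and a constant vector $e$ with
$$\Delta r+u\cdot\nabla r+u_j\nabla r_j=\nabla\pi+e .$$
Together with $Au+B(u,u)=f+Ar$, this is a Stokes system for $(u,r)$ whose nonlinear terms are products of $u$ with first derivatives. The usual regularity bootstrap for the steady Navier–Stokes equations shows that $u$ and $r$ are smooth.

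Put $y=\Delta r+u\cdot\nabla r$. Then
$$\operatorname{div}y=\partial_iu_j\,\partial_jr_i,\qquad \operatorname{curl}y=-\nabla u_j\times\nabla r_j .$$
For $1<q<\infty$, the Calderón–Zygmund inequality [17] gives $\|\nabla y\|_q\le C_q(\|\operatorname{div}y\|_q+\|\operatorname{curl}y\|_q)$ and $\|\nabla r\|_q\le C_q\|S\|_q$. Since $(\Delta+u\cdot\nabla)\partial_mr=\partial_my-\partial_mu\cdot\nabla r$, we obtain
$$H\equiv\Delta S+u\cdot\nabla S,\qquad \|H\|_{p/2}\le C_p\|\nabla u\|_p\|S\|_p. \tag{A2.2}$$

**Maximal functions.** Regard all functions as periodic on $\mathbb R^3$, and let $M$ be the centered Hardy–Littlewood maximal operator. Let $X_t$ be the flow of $u$, which preserves volume, and set
$$\phi^*(x)=\sup_{T>0}\frac1T\int_0^T|\phi(X_t(x))|\,dt .$$
For $1<q<\infty$, both operators are bounded on $L^q(\mathbb T^3)$ with bounds depending only on $q$ ([17], [19]). Define
$$g=(M|\nabla u|^2)^{1/2},\qquad \sigma=(M|S|^2)^{1/2},\qquad \Gamma=\big((g^2)^*\big)^{1/2},\qquad Z=M|H|+g\sigma .$$
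Since $p>2$, (A2.2) yields
$$\|\Gamma\|_p\le C_p\|\nabla u\|_p,\qquad \|\sigma^*\|_p\le C_p\|S\|_p,\qquad \|Z^*\|_{p/2}\le C_p\|\nabla u\|_p\|S\|_p. \tag{A2.3}$$
By continuity, $|\nabla u|\le g\le\Gamma$. Poincaré's inequality, summed over dyadic balls, gives
$$\operatorname*{avg}_{|z|<R}|u(x+z)-u(x)|^2\le CR^2g(x)^2\qquad\text{for all }R>0. \tag{A2.4}$$
Since $u$ has mean zero, it follows that $|u|\le C\Gamma$.

Now fix $x\in\mathbb T^3$ and put $\gamma(t)=X_t(x)$. For $\tau>0$, let $\ell=\sqrt\tau$ and define the average over a tube around $\gamma$ by
$$[\phi]_\tau=\frac1\tau\int_0^\tau\operatorname*{avg}_{|z|<\ell}\phi(\gamma(t)+z)\,dt .$$
Let $O_\tau=\big[\,|S-S(x)|\,\big]_\tau$. The first lemma below uses the first-order condition, and the second uses the second-order condition. The constants in both are absolute.

**Lemma A2.1** *For $\tau>0$ and $0<\kappa\le\frac12$, we have $O_\tau\le C\kappa\,\sigma^*(x)+C\kappa^{-2}\tau Z^*(x)$.*

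*Proof.* Set
$$\Sigma(t,z)=S(\gamma(t)+z),\qquad \tilde H(t,z)=H(\gamma(t)+z),\qquad b(t,z)=u(\gamma(t)+z)-u(\gamma(t)).$$
Then $\partial_t\Sigma+\Delta\Sigma=\tilde H-\partial_j(b_j\Sigma)$. With $\Phi_t$ the heat kernel on $\mathbb R^3$, we have for $t<T$ that
$$\Sigma(t)=\Phi_{T-t}*\Sigma(T)-\mathcal R(t),$$
$$\mathcal R(t)=\int_t^T\Big(\Phi_{t'-t}*\tilde H(t')-\partial_j\Phi_{t'-t}*(b_j\Sigma)(t')\Big)dt' .$$
Let $T_0=\tau/\kappa^2$ and $T\in[T_0,2T_0]$. For $0\le t\le\tau$ and $|z|\le\ell$, the mean value theorem gives $|\Phi_{T-t}(z-z')-\Phi_T(z')|\le C\kappa\,\Phi_{4T}(z')$. Hence the values of $\Phi_{T-t}*\Sigma(T)$ at $(t,z)$ and at $(0,0)$ differ by at most $C\kappa\,\sigma(\gamma(T))$.

We next estimate $\mathcal R$. By (A2.4), the average of $|b||\Sigma|$ over $|z|<R$ at time $t'$ is at most $CR\,(g\sigma)(\gamma(t'))$. Thus, for $\varsigma>0$,
$$\int\Phi_\varsigma\,|b||\Sigma|\,dz\le C\sqrt\varsigma\,(g\sigma)(\gamma(t')),\qquad \int\Phi_\varsigma\,|\tilde H|\,dz\le M|H|(\gamma(t')).$$
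We have $\Phi_\varsigma+\sqrt\varsigma\,|\nabla\Phi_\varsigma|\le C\Phi_{2\varsigma}$, and the normalized indicator of $\{|z|<\ell\}$ is at most $C\Phi_{2\tau}$. The semigroup property therefore gives
$$\operatorname*{avg}_{|z|<\ell}|\mathcal R(t,z)|\le C\int_t^T\Big(1+\sqrt{\frac{\tau}{t'-t}}\Big)Z(\gamma(t'))\,dt' .$$
Since $\tau^{-1}\int_0^{\min\{\tau,t'\}}\sqrt{\tau/(t'-t)}\,dt\le2$, the average of the right side over $0<t<\tau$ is at most
$$C\int_0^TZ(\gamma(t'))\,dt'\le CT_0Z^*(x).$$
The same kernel bounds, without averaging, give $|\mathcal R(0,0)|\le CT_0Z^*(x)$. Hence $O_\tau\le C\kappa\,\sigma(\gamma(T))+CT_0Z^*(x)$. Averaging over $T\in[T_0,2T_0]$ completes the proof. ∎

**Lemma A2.2** *There is a $c_*>0$ such that $|S(x)|\le C/\tau+CO_\tau$ whenever $0<\tau\le c_*/(1+\Gamma(x))$.*

*Proof.* Let $\Lambda\ge1$ be an absolute constant to be chosen, and require $c_*\le1/(8\Lambda)$. Until $\Lambda$ is fixed, all constants are independent of it. Put $k=\Lambda/\ell$ and $v=u(x)$.

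Let $a$ be a unit eigenvector for the largest eigenvalue of $S(x)$, and let $\xi$ be a unit vector orthogonal to both $a$ and $v$. This choice is where three dimensions are needed. Fix a smooth $\chi\not\equiv0$ supported in $(0,1)$ with $0\le\chi\le1$, and define
$$\theta(z)=\int\chi\Big(\frac t\tau\Big)\,\theta_0(z-\gamma(t))\,dt,\qquad \theta_0(z)=\varphi\Big(\frac z\ell\Big)e^{ik\xi\cdot z}.$$
Let $m(z)$ be the same integral with $|\theta_0|$ in place of $\theta_0$. Let $n(z)$ be the measure of
$$I(z)=\{t\in(0,\tau):|z-\gamma(t)|<\ell\}.$$

*Geometry of the tube.* We have $|\gamma''|\le g(\gamma)|\gamma'|$ and $\int_0^\tau g(\gamma)\,dt\le\tau\Gamma(x)\le c_*$. Gronwall's inequality gives
$$|\gamma'(t)-v|\le2c_*|v|,\qquad 0\le t\le\tau.$$
The support of $n$ thus lies within distance $\ell+2|v|\tau\le\sqrt{c_*}+Cc_*$ of $x$. We take $c_*$ so small that this is less than one, and we regard $\theta$ as a function on the torus.

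If $t,t'\in I(z)$, then $\frac12|v||t-t'|\le|\gamma(t)-\gamma(t')|\le2\ell$. This has two consequences. First,
$$n\le5n_0,\qquad n_0\equiv\frac{\tau\ell}{\ell+|v|\tau}.$$
Second, since $\xi\cdot v=0$,
$$k\,|\xi\cdot(\gamma(t)-\gamma(t'))|\le2kc_*|v||t-t'|\le8c_*\Lambda\le1 .$$
The phases in the integral for $\theta(z)$ therefore differ by at most one radian, and $|\theta|\ge m/2$.

Set $W=n_0\tau\ell^3$. We have $\int m=c\tau\ell^3$, and the support of $m$ has volume at most $C\ell^2(\ell+|v|\tau)$. The Cauchy–Schwarz inequality gives the first of the following bounds, and $n\le5n_0$ gives the second:
$$\|\theta\|_2^2\ge cW,\qquad \int n^2\phi\le CW[\phi]_\tau\quad\text{for }\phi\ge0. \tag{A2.5}$$

*The cost of the wave.* Let $w$ be given by (A1.1). Differentiating under the integral and using (A1.2), we find
$$|\theta|\le n,\qquad |w-i\theta a|\le Cn/\Lambda,\qquad |\nabla w|\le Ckn. \tag{A2.6}$$
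Since $u(\gamma(t))\cdot\nabla\theta_0(z-\gamma(t))=-\frac d{dt}\theta_0(z-\gamma(t))$, integration by parts in $t$ gives
$$|u\cdot\nabla\theta|(z)\le\frac{Cn(z)}\tau+Ck\int_{I(z)}|u(z)-u(\gamma(t))|\,dt .$$
By the Cauchy–Schwarz inequality, (A2.4), and (A2.5),
$$\|u\cdot\nabla\theta\|_2^2+\big\||\nabla u|\,\theta\big\|_2^2\le CW\big(\tau^{-2}+\Lambda^2\Gamma(x)^2\big)\le CW\tau^{-2}.$$
Then (A1.3) and (A2.6) yield
$$\|F'(u)w\|_{V'}^2\le CW\big(k^2+k^{-2}\tau^{-2}\big)\le CW\Lambda^2/\tau. \tag{A2.7}$$

*The gain from the wave.* Write $S=S(x)+(S-S(x))$. By (A1.4), (A2.5), and (A2.6),
$$\int\bar w\cdot Sw\ge W\Big(c|S(x)|-\frac C\Lambda|S(x)|-CO_\tau\Big).$$
Fix $\Lambda$ so that $C/\Lambda\le c/2$. The assertion now follows from (A2.7) and $Q(w)\ge0$. ∎

**Completion of the proof.** Apply both lemmas with
$$\frac1\tau=\frac{1+\Gamma(x)}{c_*}+\frac{Z^*(x)^{1/2}}\kappa .$$
This gives, at every point,
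$$|S|\le C(1+\Gamma)+C\kappa\,\sigma^*+C\kappa^{-1}(Z^*)^{1/2}.$$
Taking $L^p$ norms and using (A2.1) and (A2.3), we obtain
$$\|S\|_p\le C_p\Big(\|\nabla u\|_p+\kappa\|S\|_p+\kappa^{-1}\|\nabla u\|_p^{1/2}\|S\|_p^{1/2}\Big).$$
Choose $\kappa\le\frac12$ with $C_p\kappa\le\frac12$. Since $\|S\|_p$ is finite, Young's inequality gives $\|S\|_p\le C_p\|\nabla u\|_p$. Finally, $\|F(u)\|_{V'}=\|\nabla r\|_2\le C\|\nabla r\|_p\le C_p\|S\|_p$, and (3.1) follows. ∎

### A3 Proof of Theorem 3.3

Replacing $(u,\nu,f)$ by $(u/U,\nu/U,f/U^2)$, we may take $U=1$. Set
$$\rho=\|F(u)\|_{V_h'}=\|\nabla r\|_2,\qquad \delta=\varepsilon^{1/4},\qquad \ell=\delta^2/G,\qquad k=1/(\delta\ell).$$
Then $(\nu+h)k=\delta$ and $\ell\le\delta^2$. We take $\varepsilon_0$ small wherever necessary.

**Local averages.** Choose a maximal family of disjoint balls of radius $\ell$ in $\Omega$, with centers $x_j$, and let $\Omega_j\subset\Omega$ be the corresponding Voronoi cells. By the interior cone condition, $\Omega_j$ lies within distance $C\ell$ of $x_j$. Put
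$$\varphi_j=\varphi\big((\cdot-x_j)/\ell\big),\qquad m=\int\varphi_j^2,$$
so that $m\le|\Omega_j|\le Cm$. For a function $\phi$, let $\phi_j=m^{-1}\int\phi\,\varphi_j^2$, and let $\hat\phi$ equal $\phi_j$ on $\Omega_j$. In this section, the subscript $j$ always labels a cell.

The map $\phi\mapsto\hat\phi$ is bounded on $L^2$. Moreover, $\|\phi-\hat\phi\|_2\le C\ell\|\phi\|_{H^1}$, as one sees by extending $\phi$ beyond $\Omega$ and applying Poincaré's inequality on balls of radius $C\ell$, which have bounded overlap.

Let $r_0\in V$ solve $Ar_0=u\cdot\nabla u-f$. By Assumption 3.2(a), $\|r_0\|_{H^2}\le CG$. In the norm of $V$, the field $r$ differs from the orthogonal projection of $r_0$ onto $V_h$ by at most $\nu G$. Hence $\|\nabla(r-r_0)\|_2\le C(\nu+h)G=C\delta^4$. Since $\ell G=\delta^2$ and $|u-\hat u|\le2$, it follows that
$$\|S-\hat S\|_2+\|u-\hat u\|_2\le C\delta^2,\qquad \|u-\hat u\|_4\le C\delta. \tag{A3.1}$$
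In particular, $\big|\,\|\hat S\|_2-\rho/\sqrt2\,\big|\le C\delta^2$.

**The test field.** For each $j$, choose $\alpha_j\ge0$ and orthogonal unit vectors $a_j$ and $\xi_j$. Write $\alpha$ and $\xi$ for the corresponding piecewise constant functions. Let $w$ be the sum of the packets (A1.1) formed with $\theta_j=\alpha_j\varphi_je^{ik\xi_j\cdot(x-x_j)}$. Their supports are disjoint, and on $\Omega_j$,
$$|w-i\theta_ja_j|\le C\delta\alpha,\qquad |\nabla w|\le Ck\alpha .$$
On each cell, split $u=u_j+(u-u_j)$ and apply (A1.3) with the constant field $z=u_j$. With (A3.1) and $\nu k\le\delta$, this gives
$$\|F'(u)w\|_{V'}\le C\delta\|\alpha\|_4+C\|\alpha\,\hat u\cdot\xi\|_2 .$$
Put $w_h=\Pi_hw$. By Assumption 3.2(b),
$$\|w-w_h\|_4+\nu\|\nabla(w-w_h)\|_2\le C\delta\|\alpha\|_4 .$$
Thus $F'(u)w_h$ obeys the same bound as $F'(u)w$, and (2.2) yields
$$Q(w_h)\le C_1(\delta^2+\delta\rho)\|\alpha\|_4^2+C_1\|\alpha\,\hat u\cdot\xi\|_2^2-2m\sum_j\alpha_j^2\,a_j\cdot S_ja_j. \tag{A3.2}$$

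**Three dimensions.** Take $\alpha_j^2=|S_j|$, let $a_j$ be a top eigenvector of $S_j$, and let $\xi_j$ be orthogonal to $a_j$ and $u_j$. Then $\|\alpha\|_4^2=\|\hat S\|_2$, and (A1.4) gives
$$Q(w_h)\le C_1(\delta^2+\delta\rho)\|\hat S\|_2-c\|\hat S\|_2^2 .$$
If $\delta$ is small and $\rho$ exceeds a large multiple of $\delta^2$, the right side is at most $-c\rho^2$. Then the real or imaginary part $w'$ of $w_h$ satisfies
$$Q(w')\le-c\rho^2,\qquad \|B(w',w')\|_{V'}\le\|w'\|_4^2\le C\rho .$$
By (2.3), one of the two signs gives $\|F(u\pm tw')\|_{V_h'}^2\le(1-ct^2+Ct^4)\rho^2$. A small fixed $t$ proves (a).

**Two dimensions.** Now $\xi_j=a_j^\perp$, so that $(u_j\cdot\xi_j)^2=(u_j^\perp\cdot a_j)^2$. Fix $K$ with $C_1|\Omega_j|\le2mK$ for all $j$. Let $a_j$ be a top eigenvector of $S_j-Ku_j^\perp\otimes u_j^\perp$, let $\lambda_j$ be the positive part of its eigenvalue, and take $\alpha_j^2=\lambda_j$. Since $Q(w_h)\ge0$, (A3.2) shows that the piecewise constant function $\lambda$ satisfies
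$$\|\lambda\|_2\le C(\delta^2+\delta\rho). \tag{A3.3}$$
The matrix $\lambda_jI+Ku_j^\perp\otimes u_j^\perp-S_j$ is positive semidefinite. Because $S_j$ is trace-free, the nonnegativity of its determinant reads
$$\tfrac12|S_j|^2\le\lambda_j^2+K|u_j|^2\lambda_j-K\,u_j\cdot S_ju_j .$$
Integrating and using (A3.1) and (A3.3), we obtain
$$\rho^2\le C\Big(\delta^2+\delta\rho+\delta^2\rho^2+\Big|\int u\cdot Su\Big|\Big). \tag{A3.4}$$

To bound the last term, we construct $v\in V$ with
$$\|u-v\|_2\le C\delta,\qquad \|\nabla v\|_2\le G+C/\delta .$$
On the torus, take $v=u$. Otherwise, since $u$ is tangent to $\partial\Omega$, we have $u=\nabla^\perp\psi$, where $|\nabla\psi|\le1$ and $\psi$ equals a constant $\psi_i$ on the $i$th boundary component. Let $\zeta_i$ equal one near that component and vanish beyond distance $\delta^2$ from it, with $|\nabla\zeta_i|\le C\delta^{-2}$ and $|\nabla^2\zeta_i|\le C\delta^{-4}$. The support of $\zeta_i$ has area at most $C\delta^2$, and $|\psi-\psi_i|\le\delta^2$ there. Hence
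$$v=u-\sum_i\nabla^\perp\big((\psi-\psi_i)\zeta_i\big)$$
has the required properties.

Since $\nu+h\le\delta^4/G$, the field $v_h=\Pi_hv$ satisfies $\|u-v_h\|_2+\nu\|\nabla v_h\|_2\le C\delta$. Then $E'(u)v_h=0$ and (2.1) give
$$\Big|\int u\cdot Su\Big|\le\frac\nu2\|\nabla v_h\|_2\,\rho+\|u-v_h\|_2\,\rho\le C\delta\rho .$$
For small $\delta$, (A3.4) now implies $\rho\le C\delta$, which is (b). ∎

### A4 Proof of Theorem 4.1

Fix orthogonal unit vectors $a$ and $\xi$, a ball $\mathcal B$ as in the theorem, and a real $\phi\in C_c^\infty(\mathcal B)$. Let $w_k$ be the packet (A1.1) with $\theta=\phi\,e^{ik\xi\cdot x}$. As $k\to\infty$, the fields $w_k$ are uniformly bounded and tend weakly to zero in $L^2$. For $y\in Y$,
$$\langle F'(u)w_k,y\rangle=-\int_{\mathcal B}w_k\cdot\big(\nu\Delta y+2S(y)u\big).$$
Since $H^1\subset L^4$, the hypothesis implies that $y\mapsto\nu\Delta y+2S(y)u$ is compact from $Y$ to $L^2(\mathcal B)$. Hence $\|F'(u)w_k\|_{Y'}\to0$.

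By (A1.2), the inequality $Q(w_k)\ge0$ gives $\int\phi^2\,a\cdot Sa\le0$ in the limit. Thus $S$ is negative semidefinite almost everywhere. It is also trace-free, so $S=0$ and $r=0$. Therefore $F(u)$ vanishes on $Y$, which is dense in $V$. ∎

### A5 Proof of Theorem 4.2

Write $N(u)=\nu Au+B(u,u)$. We use the following standard facts (see [9]). The map $(\nu A)^{-1}N$ is a compact perturbation of the identity on $V$. Since $\nu\|\nabla u\|_2\le\|N(u)\|_{V'}$, the map $N$ is proper and has Leray–Schauder degree one. For small $f$, the equation $N(u)=f$ has exactly one solution, which is nondegenerate. Finally, for fixed $u$, compactness shows that $N'(tu)$ is invertible for all $t$ outside a discrete set.

**Lemma A5.1** *There are trigonometric polynomials $f_j\to f_0$ in $V'$, a smooth $u_0\in V$, and a neighborhood $\mathcal O$ of $u_0$ such that $u_0$ is the only solution of $N(u)=f_0$ in $\mathcal O$, while $N(u)=f_j$ has no solution in $\mathcal O$ for $j\ge1$.*

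*Proof.* We first recall why Kolmogorov flow is not unique ([13], [20]). Consider the invariant subspace of planar fields whose stream functions are spanned by $\cos(jx_1+2nx_2)$. It contains $u_\beta=2\beta\sin(2x_2)\,e_1$, where $\beta\ge0$.

Put $\kappa_n=j^2+4n^2$ and $d_n=(\kappa_n-4)c_n$. For each $j$, a stream function with coefficients $c_n$ lies in the kernel of $N'(u_\beta)$ exactly when
$$\nu\kappa_n^2c_n=\beta j\,(d_{n+1}-d_{n-1})\qquad\text{for all }n. \tag{A5.1}$$
For $j=0$, there is no non-zero solution. Multiplying by $d_n$ and summing shows the same for $j\ge2$. It also shows, for $j=1$ and $c_0=0$, that the equations with $n\ne0$ have only the zero solution.

Hence the compression of $N'(u_\beta)$ to the complement of the mode $\cos x_1$ is invertible for all $\beta$. The index of $u_\beta$ in the subspace is therefore the sign of the Schur complement $\mu=\nu-\beta(d_1-d_{-1})$, provided $\mu\ne0$. Here $j=1$, $c_0=1$, and (A5.1) holds for $n\ne0$. Since $d_0=-3$, the same summation gives
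$$\mu=\nu\Big(1-\frac13\sum_{n\ne0}\kappa_n^2(\kappa_n-4)c_n^2\Big).$$
If $\mu\ge0$, then $25c_1^2\le3$ and $|d_2|<1$. The equation $25\nu c_1=\beta(d_2+3)$ then forces $\beta<5\nu$. For $\beta>5\nu$, the index is thus $-1$, and so there is a $u'\ne u_\beta$ with $N(u')=N(u_\beta)$.

Choose such a $\beta$ with $N'(u_\beta)$ invertible on all of $V$, and choose $t$ near one with $N'(tu')$ invertible. Then every force near $N(tu')$ has two nondegenerate solutions. Let $f^\circ$ be a trigonometric polynomial in this open set of forces.

The map $(u,t)\mapsto N(u)-tf^\circ$ is smooth and Fredholm, and it is proper on $V\times[0,1]$. By the Sard–Smale theorem [16], its critical values arising from $0\le t\le1$ form a closed nowhere dense set. Choose a small trigonometric polynomial $g$ outside this set. Then
$$\{(u,t):N(u)=g+tf^\circ,\ 0\le t\le1\}$$
is a compact part of a real-analytic one-dimensional manifold.

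Follow this manifold from each of the two nondegenerate points at $t=1$ until it next meets $t=0$ or $t=1$. At most one of the two arcs reaches $t=0$, where the solution is unique and nondegenerate. Along an arc that returns to $t=1$, the coordinate $t$ attains an interior minimum at some $(u_0,t_0)$. This local minimum is strict, because $t$ is analytic and nonconstant on the arc. Take $f_0=g+t_0f^\circ$ and $f_j=g+t_jf^\circ$, with $t_j<t_0$ close to $t_0$ and tending to it. Elliptic regularity shows that $u_0$ is smooth. ∎

**Proof of (a).** We eliminate the high Fourier modes and then minimize over the rest. Let $\Pi$ be the projection onto wave numbers larger than $K$. We now have $F=N(u)-f$ and $r=A^{-s}F$.

For $1\le s\le2$, the Sobolev and Hölder inequalities give
$$\|B(u,w)\|_{H^{-s}}\le C\|u\|_{H^1}\|w\|_{H^{2-s}},\qquad \Big|\int w\cdot S(r)w\Big|\le C\|F\|_{V'}\|w\|_{H^{2-s}}^2 .$$
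Since $u_0$ is smooth, we also have, for $w\in\Pi V$,
$$\|B(u_0,w)\|_{H^{-s}}\le C\|w\|_{H^{1-s}}\le CK^{-1}\|w\|_{H^{2-s}} .$$
Since $\|\nu Aw\|_{H^{-s}}=\nu\|w\|_{H^{2-s}}$, (2.2) shows that $E$ is convex in the directions of $\Pi V$, provided $K$ is large and $(u,f)$ lies in a small ball about $(u_0,f_0)$ in $V\times V'$.

By (2.1), stationarity in these directions is equivalent to
$$\Pi(I-L_u)(N(u)-f)=0,\qquad L_ug\equiv2\nu^{-1}A^{s-1}\mathbb P\big(S(A^{-s}g)u\big), \tag{A5.2}$$
where $\mathbb P$ projects onto divergence-free fields with mean zero. Multiplication is bounded from $H^{2s-2}\times H^1$ to $H^{2s-3}$. Hence $(u,g)\mapsto L_ug$ is a bounded bilinear map from $V\times V'$ to $V'$. Moreover, $L_{u_0}$ maps $V'$ boundedly into $L^2$, so $\Pi L_{u_0}$ has norm $O(K^{-1})$ on $V'$.

At $(u_0,f_0)$, the derivative of (A5.2) in the directions of $\Pi V$ is therefore $\nu A+O(K^{-1})$, which is invertible for large $K$. Fix such a $K$. The implicit function theorem gives a continuous solution $u=v+w(v,f)$ of (A5.2), where $v=(I-\Pi)u$. It is defined near $(v_0,f_0)$, where $v_0=(I-\Pi)u_0$, and equals $u_0$ there. By convexity, it minimizes $E$ among fields near $u_0$ with the same $v$.

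Let $e(v,f)$ be this minimum value. Then $e(v_0,f_0)=0$. By Lemma A5.1, $e(\cdot,f_0)$ is positive on a small sphere about $v_0$, which is compact because $v$ ranges over a finite-dimensional space. For large $j$, the function $e(\cdot,f_j)$ therefore has a local minimizer $v_j$ inside the sphere. Then $v_j+w(v_j,f_j)$ is a local minimizer of $E$ for the force $f_j$. It lies in $\mathcal O$, so it is not a solution.

**Proof of (b).** Suppose that the second alternative fails for $f_0$. Then $\{u:\|N(u)-f_0\|\le\eta\}$ is bounded in $V$ for some $\eta>0$.

By properness and Lemma A5.1, there is an $R>0$ such that
$$D=\{u\in V:\|u-u_0\|_2\le R\}$$
contains no solution for $f_0$ other than $u_0$, and no solution for $f_j$ when $j$ is large.

The function $\|N(\cdot)-f\|$ is weakly sequentially lower semicontinuous on $V$, and weak convergence in $V$ implies convergence in $L^2$. After decreasing $\eta$, we therefore have $\|N(u)-f_0\|\ge\eta$ whenever $\|u-u_0\|_2=R$.

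Take $j$ large, with $\|f_j-f_0\|<\eta/2$. Every point of $D$ at which $\|N(u)-f_j\|$ does not exceed its value at $u_0$ satisfies $\|N(u)-f_0\|<\eta$. These points form a bounded, weakly closed set. Hence $\|N(\cdot)-f_j\|$ attains its minimum over $D$, and it does so at a point with $\|u-u_0\|_2<R$. This point is a local minimizer and is not a solution. ∎
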